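# How many searches does planning with clear preferences take?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The PPCP algorithm of Likhachev and Stentz plans under missing information by repeating a cheap deterministic search. Its purpose is to avoid a belief state-space of size $N=n\,3^m$, for $n$ locations and $m$ binary hidden variables. Its analysis shows that the repetition stops, but not when. We ask whether PPCP can run more searches than there are belief states.

It can, by more than any polynomial. With the pivot rule its authors recommend, consistent initial values and exact comparison of values, the worst-case number of searches is $N^{(1/4+o(1))\log_3N}$. For navigation on a costmap it is $N^{\Theta(\log\log N)}$: a wall with $m$ doors can force $(m/2)!$ searches. The upper bounds hold for every pivot rule. The lower bounds use integer costs with polylog$(N)$ bits and meet the conditions under which PPCP is optimal.

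The same searches, ordered depth-first, give the guarantees of PPCP in time $2^m$ times a polynomial. Under the Strong Exponential Time Hypothesis, the base 2 is best possible for exact planning on problems that meet the optimality condition of PPCP. With clear preferences alone, the best possible base is 3.

## 1. Introduction

A robot facing a wall with several doors may not know which of them are locked. It does know that it would rather find a door open. Likhachev and Stentz [1] call this a *clear preference*, and their planner PPCP exploits it. PPCP repeatedly picks a state on its current policy, called the pivot, and runs an A*-like search for it. Each search works in the original map, so its size does not grow with the amount of missing information.

The total work therefore depends on the number of searches, and there is an obvious number to compare it with. With $m$ binary unknowns, brute force solves the entire belief state-space with $3^m$ shortest-path searches, one for each state of knowledge. PPCP uses heuristics, looks only at states on its current policy, and ignores preferred outcomes within each search. One would expect it to do at worst about as well as brute force.

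In this paper we show that this is false, and we determine by how much. The advice in [1] is to choose as the pivot the most probable state that needs attention. Under this rule, one piece of bad news reaches the start state along many routes, and PPCP pays for each route separately. The number of searches can then be superpolynomial in the size of the belief state-space, even on a grid with four rows. The examples need large integer costs and rely on values being compared exactly, as they are in [1].

Section 2 recalls PPCP. Section 3 bounds the number of searches for every pivot rule, independently of costs and probabilities. Section 4 gives lower bounds of matching form, for general problems and for grid navigation. Section 5 reorders the searches so that about $2^m$ of them suffice, up to a polynomial factor. Section 6 shows, under the Strong Exponential Time Hypothesis (SETH), that no exact planner for general problems has a better base, and that the base becomes 3 when preferred outcomes must be remembered. We end with related work and open questions.

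## 2. Planning with missing information and PPCP

**Notations.** There are $n$ locations, including a start $s$ and a goal $t$, and $m$ independent hidden variables. Each variable is *good* or *bad*, and variable $i$ is bad with probability $q_i\in(0,1)$. An action is either deterministic or controlled by one variable. A controlled action reveals its variable. It leads to a location $y^+$ at cost $c^+$ if the variable is good, and to $y^-$ at cost $c^-$ otherwise. All costs are positive.

A belief state is a triple $(x,G,F)$, where $x$ is a location and $G$ and $F$ are the sets of variables known to be good and bad. There are $N=n3^m$ belief states. We write $v^*$ for the optimal expected cost to the goal, $F+i$ for $F\cup\{i\}$, and $Q_F=\prod_{i\in F}q_i$.

**Clear preferences.** All problems in this paper satisfy Definition 1 of [1]: whenever the variable $i$ of an action is unknown at $(x,G,F)$,

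$$c^++v^*(y^+,G+i,F)\le c^-+v^*(y^-,G,F+i).\tag{1}$$

A problem is *memoryless* if some optimal policy never executes an action whose variable is known to be good. On such problems PPCP returns an optimal policy [1, Theorem 7].

**The searches.** PPCP stores a value $v$ and an action pointer for each belief state. Initially there are no pointers and $v(x,G,F)=v_0(x)$. We assume that $v_0$ is *consistent*: $v_0(t)=0$, and $0\le v_0(x)\le c+v_0(y)$ for every deterministic or good transition from $x$ to $y$ of cost $c$. Both zero and the exact distances in the all-good world qualify.

A search for a pivot with bad set $F$ evaluates a function $g_F$. Here $g_F(t)=0$, and $g_F(x)$ is the least value of an action at $x$. An action that is deterministic, or whose variable lies in $F$, has a single outcome $y$ and value $c+g_F(y)$. Any other action has value

$$(1-q_i)\bigl(c^++g_F(y^+)\bigr)+q_i\max\bigl\{c^-+v(y^-,\emptyset,F+i),\;c^++g_F(y^+)\bigr\}.\tag{2}$$

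Thus $g_F$ is nondecreasing in the stored values it reads.

The search returns a path of minimizing actions from the pivot to the goal, taking the good outcome of every variable outside $F$ [1, Theorem 3]. PPCP then *visits* the belief states $(x,G,F)$ along this path. At each, it sets the pointer, and it sets both $v(x,G,F)$ and $v(x,\emptyset,F)$ to $g_F(x)$. If there is no path of finite value, the pivot alone is visited, and it gets value $\infty$ and no pointer.

**Pivot rules.** The pointers define the current policy, a tree rooted at $(s,\emptyset,\emptyset)$. A non-goal state on this tree is a *candidate* if it has never been visited, or if its value is below the expectation of action cost plus successor value. PPCP stops when there is no candidate. At that time the value of the start state is at least the cost of the policy [1, Theorem 6].

A pivot must be a candidate, or a state from which the policy reaches a candidate by transitions with a single outcome. We call a pivot rule *top-down* if no proper ancestor of the pivot is ever a candidate.

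The rule recommended in [1, Section 5.1] takes the most probable candidate and backs up to the outcome of the last stochastic transition before it, or to the start. Every proper ancestor of this pivot is strictly more probable than the candidate, so the rule is top-down. So is taking the first candidate met in a traversal from the root.

**Lemma 1.** *At all times $v(x,G,F)\le v(x,\emptyset,F)\le g_F(x)$, and none of these quantities ever decreases.*

*Proof.* Let $d_F$ be the distance to the goal in the world where exactly $F$ is bad. By (2), $g_F\ge d_F$.

Also $d_{F+i}\ge d_F$. To see this, follow a shortest path for $F+i$ until its first use of $i$, and apply (1) with $i$ as the only unknown variable. Hence $g_F\ge d_\emptyset\ge v_0$, and the inequalities hold initially.

A visit raises $v(x,G,F)$ and $v(x,\emptyset,F)$ together to $g_F(x)$. Raising stored values cannot lower any $g_{F'}$. ∎

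The formula in [1] also takes the maximum of $g_F(y^+)$ and a stored value $v(y^+,G,F)$ in the first term of (2). By Lemma 1 this has no effect.

## 3. An upper bound on the number of searches

Let $\ell\ge1$ bound, for each variable, the number of locations at which its bad outcomes can leave the agent. We can always take $\ell\le n$. On a grid with unknown cells we can take $\ell\le8$.

The function $g_F$ reads only values that have one more bad variable. Changes therefore pass through at most $m$ levels, and we can count how much they multiply at each.

**Theorem 2.** *With any pivot rule, PPCP runs at most $5\,n\,m!\,(2\ell)^m$ searches.*

*Proof.* Divide time into *epochs* for $F$. An epoch ends when one of the values $v(y^-,\emptyset,F+i)$ read in (2) changes. Within an epoch $g_F$ is constant, so each $v(y,\emptyset,F)$ changes at most once per epoch of $F$.

Let $E_k$ be the largest number of epochs of a set with $m-k$ elements. Then $E_0=1$ and $E_k\le1+k\ell E_{k-1}$. It follows that $E_k\le e\,\ell^kk!$.

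Call a state with bad set $F$ *fresh* if it has been visited in the current epoch of $F$. A fresh state has value $g_F(x)$, and its pointer, if any, is a minimizing action. By Lemma 1 and (2), the value of that action is at least the expectation of cost plus stored successor value. This also holds if its variable is known to be good. So a fresh state is not a candidate.

A visit to a state is followed by a visit to its good or only successor, unless that successor is at the goal. Hence no candidate can be reached from a fresh state by transitions with a single outcome. Every pivot is therefore not fresh before its search, and it is fresh afterwards.

So each state is a pivot at most once per epoch. A set with $m-k$ elements is the bad set of $n2^k$ states, and the number of searches is at most

$$\sum_{k=0}^m\binom mk n2^k\,e\,\ell^kk!\;=\;e\,n\,m!\sum_{k=0}^m\frac{(2\ell)^k}{(m-k)!}\;\le\;e^{3/2}\,n\,m!\,(2\ell)^m.\qquad∎$$

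## 4. Lower bounds

### 4.1. Example

Consider a root $r$ with arcs of lengths 0 and 1 to nodes $A_0$ and $A_1$. Each $A_j$ has arcs of lengths 0 and 2 to nodes $B_0$ and $B_1$. All estimates of the remaining cost are 0, but both $B_j$ are in fact very expensive. We always repair the highest incorrect estimate on the currently best path.

First $B_0$ is found to be expensive, and $A_0$ rises to 2. The root now prefers $A_1$, whose estimate still relies on $B_0$, and takes the value 1. Then $A_1$ rises to 2, and the root rises to 2. Next $B_1$ is found to be expensive, and so is $A_0$. The root again turns to the stale estimate at $A_1$ and takes the value 3.

Two discoveries have made the root count through $0,1,2,3$, one value for each path. We now show when this happens in general.

### 4.2. Stale values

Take a finite acyclic graph with root $r$, from which all nodes are reachable, and arc lengths $\operatorname{len}$. Nodes carry labels $\lambda$, which initially satisfy

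$$\lambda(u)\le\operatorname{len}(u,u')+\lambda(u')\quad\text{for every arc }(u,u').\tag{3}$$

An arc is *tight* if equality holds. A *move* picks a non-sink node $u$ that is reachable from $r$ by tight arcs, possibly $r$ itself, and sets $\lambda(u)$ to the least right-hand side in (3). Moves preserve (3) and never lower a label.

The *value* of a path is its length plus the initial label of its last node. A path may have no arcs. By induction, $\lambda(u)$ is always the value of some path from $u$.

The *spread* of a node is the largest difference between the lengths of two paths from $r$ to it. A path from $r$ is *isolated* if the following holds for each of its arcs $(u,u')$: any path from $u$ whose value is below that of the suffix from $u$ is below it by more than the spread of $u'$.

**Lemma 3.** *If $\lambda(r)$ is eventually at least the value of an isolated path, then at some time it equals that value.*

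*Proof.* Let $d(u)$ be the distance from $r$ to $u$, and put $f(u)=d(u)+\lambda(u)$. By (3), $\lambda(r)\le f(u)$ for every $u$. If $u$ is reachable by tight arcs, then $\lambda(r)\ge f(u)$. So moves take place only at nodes with $f(u)=\lambda(r)$.

For $u$ on the isolated path, let $z_u$ be the value of the suffix from $u$. We show by backward induction that $\lambda(u)=z_u$ at some time. For the last node this holds initially.

Let $(u,u')$ be an arc of the path, and put $\theta=d(u')+z_{u'}\le z_r$. Consider the first time at which $\lambda(r)\ge\theta$. All earlier moves were at nodes with $f<\theta$. The label of $u'$ takes the value $z_{u'}$ at some time, and it can leave that value only by a move with $f(u')=\theta$. So at the time considered, $\lambda(u')\le z_{u'}$. By (3), $\lambda(u)\le z_u$.

At the same time $f(u)\ge\theta$, which gives

$$\lambda(u)\ge z_u-\bigl(d(u)+\operatorname{len}(u,u')-d(u')\bigr).$$

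The bracket is at most the spread of $u'$. Since $\lambda(u)$ is the value of a path from $u$, isolation forces $\lambda(u)=z_u$. ∎

**Relating PPCP to moves.** Each of our constructions has a set of *landing states* of the form $(x,\emptyset,F)$, including the start state, with the following properties.

- **(L1)** Every returned path senses at most one unknown variable. The bad outcome is a landing state. From the good outcome, the path continues by deterministic actions, at a cost that does not depend on stored values.
- **(L2)** For such a sensing action, the first argument attains the maximum in (2).
- **(L3)** The value of a landing state is written only when it is the pivot.

The *landing graph* has the landing states and the goal as its nodes. Let $u$ be a landing state with bad set $F$. It has an arc to $u'$ if it can walk to a sensing action as in (L1) whose bad outcome is $u'$. The length of this arc is $Q_F$ times the least expected cost of doing so, counted until the agent is at $u'$ or at the goal. It also has an arc to the goal, of length $Q_F$ times the cost of the cheapest route that senses no unknown variable, if there is one.

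Put $\lambda(u)=Q_F\,v(u)$, and give the goal label 0.

**Lemma 4.** *Under (L1)–(L3) and a top-down rule, the labels satisfy (3). Every search either leaves them unchanged or performs a move.*

*Proof.* For $u=(x,\emptyset,F)$, properties (L1) and (L2) give

$$Q_F\,g_F(x)=\min_{u'}\bigl(\operatorname{len}(u,u')+\lambda(u')\bigr).$$

So (3) follows from Lemma 1, and a search for $u$ sets its label to this minimum. By (L3), no other label changes.

Let $u_1,u_2$ be consecutive landing states on the policy branch that leads to the pivot. No state from $u_1$ up to, but not including, $u_2$ is a candidate. The good outcome of the sensing action between them received its exact value when that action's pointer was set. Adding the inequalities of these non-candidates gives $\lambda(u_1)\ge\operatorname{len}(u_1,u_2)+\lambda(u_2)$. The arc is therefore tight. ∎

### 4.3. General problems

The first construction makes the value of the start state count in base $w$.

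**Theorem 5.** *For all $m\ge1$ and $w\ge2$ there is a memoryless problem with $m$ variables, all $q_i=1/2$, $mw+3$ locations and integer costs of $O(m\log w)$ bits, on which PPCP runs at least $w^m$ searches. This holds for every top-down rule, every consistent $v_0$ and every way of breaking ties.*

*Proof.* Layer 0 consists of $s$. For $1\le i\le m$, layer $i$ consists of locations $(i,j)$ with $0\le j<w$. There are also a pit and the goal. Put $C=(4m+2)w^m$. The actions are as follows.

- For each $j$, every location of layer $i-1$ has an action controlled by variable $i$. Its good outcome is $t$, at cost 1. Its bad outcome is $(i,j)$, at cost $2^{i+1}(2w^m+jw^{i-1})$.
- Every location of layer $m$ has one action of cost 1, controlled by variable $m$. It leads to $t$ if the variable is good and to the pit otherwise.
- Deterministic actions lead to $t$ from $s$ at cost $C$, and from the pit at cost $2^{m+1}C$.

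A good outcome ends the run at the least possible cost. So (1) holds and the problem is memoryless. Entering layer 1 costs at least $2C$ in expectation, so the optimal cost is $C$. On all layers $v_0\le1$.

The landing states are the start state and the states $((i,j),\emptyset,\{1,\dots,i\})$. Properties (L1)–(L3) are immediate. Every arc into $(i,j)$ has length

$$2^{-i}+4w^m+2jw^{i-1}.$$

Hence a node of layer $i$ has spread $2(w^{i-1}-1)$.

Call a path *complete* if it ends in layer $m$. Fix a complete path from a node of layer $i-1$, and compare it with the other paths from that node.

- Another complete path has a different base-$w$ digit in some position from $i$ on. The two values differ by at least $2w^{i-1}-1$.
- A path that ends in an earlier layer has a value smaller by at least $4w^m-2w^m-1$.
- A path that ends at the goal has value at least $C$, which exceeds the value of every complete path.

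So all $w^m$ complete paths from the root are isolated. Their values are distinct and lie strictly between the initial and final values of the start state. By Lemmas 3 and 4, the start state takes each of these values, and each takes a separate search. ∎

This problem has only $O(mw)$ reachable belief states, and its optimal policy is a single action. Together, the two bounds determine the worst case, including the constant in the exponent.

**Corollary 6.** *For any top-down rule, the largest number of searches on problems with binary variables, consistent $v_0$ and at most $N$ belief states is*

$$N^{(1/4+o(1))\log_3N}.$$

*Proof.* Put $L=\log_3N$. Since $m+\log_3n\le L$, we have $m\log_3n\le L^2/4$. By Theorem 2 with $\ell\le n$, the base-3 logarithm of the number of searches is at most $L^2/4+O(L\log L)$.

For the lower bound, apply Theorem 5 with $w=3^m$ and the largest $m$ such that $(m3^m+3)3^m\le N$. Then $m=L/2-O(\log L)$, and there are at least $3^{m^2}$ searches. ∎

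### 4.4. Navigation in a partially-known terrain

In Theorem 5, one variable controls many actions. On a grid, an unknown cell can be sensed only from its neighbors, so the many routes must come from elsewhere. We obtain them from the orders in which doors can be tried.

We use four-connected moves and the cost convention of [1, Section 8.1]. A move costs the weight of the cell entered. An attempt to enter a blocked cell costs the weight of that cell plus the weight of the cell to which the robot returns.

```
t . . . . . . . . .
# ? # ? # ? # ? # Z
# p # p # p # p # p
s . . . . . . . . .
```

*Fig. 1. A wall (#) with four unknown doors (?), a door Z known to be open, and a porch (p) in front of each door.*

**Theorem 7.** *For every even $m\ge2$ there is a memoryless navigation problem on a $4\times(2m+2)$ grid, with $m$ unknown cells and integer weights of $O(m^2\log m)$ bits, on which PPCP runs at least $(m/2)!$ searches. This holds for every top-down rule, every consistent $v_0$ and every way of breaking ties.*

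*Proof.* **Construction.** Let $m=2k$, and use the layout of Fig. 1. Of the unknown doors, $k$ are *plain* and the others are *marked*, with names $1',\dots,k'$. The blocking probabilities are the reciprocals of the first $m$ primes, and the probability $1/2$ belongs to a plain door.

Let $P$ be the product of these primes. The numbers $Q_F$ are then distinct multiples of $1/P$. Put

$$D=2m+2,\qquad K=32PD,\qquad\rho=K^{k+1}.$$

Let $\eta_a=0$ for a plain door $a$, and let $\eta_{j'}=K^j$. An unknown door $a$ has weight

$$c_a=(1-q_a)(\rho+\eta_a).$$

The open door has weight $K^{k+2}$. Porches have weight $D$, and the cells of the top and bottom rows have weight 1.

Condition (1) holds, because a robot that enters a free door can step back and act as if it were blocked. From any door the goal is within cost $D$, which is less than the weight of any door. So neither an optimal policy nor a returned path enters a second door. In particular, the problem is memoryless.

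**The landing graph.** The landing states are the start state and the states $(\text{porch of }a,\emptyset,F)$ with $a\in F$. We have just shown (L1). Property (L2) holds because a failed attempt costs $c_a+D$. Property (L3) holds because the start cell and the porches of blocked doors are dead ends, and returned paths are simple.

The start cell and the porches are within cost $2D$ of each other. So the arc that tries door $a$ from a node with bad set $F$ has length between $Q_Fc_a$ and $Q_F(c_a+3D)$. Along any path these excesses add up to at most $6D$, since every $q_a\le1/2$.

Let $h$ be the least initial value of the start cell and the porches. By consistency, all these values lie in $[h,h+2D]$, and $h\le\rho/2+3D$.

Consider a path that starts with bad set $F$ and ends at a landing state with bad set $F'$. For a door $a$ on it, let $F_a$ be the bad set just before $a$ is tried. The terms in $\rho$ telescope, so the value of the path is

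$$\rho\,Q_F-(\rho-h)\,Q_{F'}+\sum_aQ_{F_a}(1-q_a)\,\eta_a+\xi,\qquad0\le\xi\le8D.\tag{4}$$

The coefficients $Q_{F_a}(1-q_a)$ add up to at most 1. Call the path *complete* if $F'$ contains all the unknown doors.

**Isolated paths.** We show that each of the $k!$ complete paths

$$a_1,\;1',\;a_2,\;2',\;\dots,\;a_k,\;k'$$

is isolated, where $a_1,\dots,a_k$ is any order of the plain doors.

Let $(u,u')$ be an arc of such a path, and let $\sigma$ be its suffix from $u$. The marked doors in the bad set of $u$ are $1',\dots,j'$ for some $0\le j<k$. Every path from the root to $u'$ first tries the doors in that bad set and then the same last door. So the spread of $u'$ is at most $K^j+6D$. There are three kinds of other paths from $u$.

*Another complete path.* In $\sigma$, plain doors are never consecutive and the last door is marked. Hence the sets $F_{i'}$ for $i>j$ determine $\sigma$. Let $i>j$ be the largest index at which the other path has a different set $F_{i'}$.

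In (4), the terms of the marked doors above $i'$ agree. The terms of $i'$ differ by at least $K^i/(2P)=16DK^{i-1}$. The remaining terms of each sum total between 0 and $K^{i-1}$. So the two values differ by at least

$$16DK^{i-1}-K^{i-1}-8D>K^j+6D.$$

*An incomplete path that ends at a landing state.* Here $Q_{F'}\ge2/P$, whereas $Q_{F'}=1/P$ for $\sigma$. Its value is below that of $\sigma$ by at least

$$\frac{\rho-h}{P}-K^k-8D\;\ge\;16DK^k-K^k-11D\;>\;K^k+6D.$$

*A path that ends at the goal.* It uses the open door, so its value is at least $K^{k+2}/P>2\rho$. By (4), this exceeds the value of every complete path.

This proves isolation. The first two comparisons, applied at the root, also show that the $k!$ values are distinct and exceed the initial label.

All unknown doors are blocked with probability $1/P$. So the final value of the start state is at least $K^{k+2}/P$. Lemmas 3 and 4 now give at least $k!$ searches. ∎

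By Theorem 2, a grid problem takes at most $5n\,16^m m!$ searches. For top-down rules, the worst case on grids is therefore $N^{\Theta(\log\log N)}$.

## 5. Reducing the number of searches

Both lower bounds arise because a value is passed to a parent before it is final. The same searches can be ordered so that this never happens.

Let $v^u(x,F)$ be the value of $g_F(x)$ when every stored value read in (2) is itself $v^u$. This is defined by downward induction on $F$. It is the bound that PPCP guarantees on the cost of its policy [1, Theorem 6].

```
1 procedure Solve(x, F)
2 repeat
3   run the search for the pivot (x, ∅, F);
4   if an action on its path has a variable i ∉ F and an unsolved bad outcome (y, F+i)
5     Solve(y, F+i);
6   else
7     store the path, set v(x,∅,F) = g_F(x), mark (x,F) solved and return;
```

*Fig. 2. The searches of PPCP in depth-first order. Line 7 is the only place where a value is written.*

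The planner in Fig. 2 is started with Solve$(s,\emptyset)$. Its policy follows a stored path until it discovers a new bad value. It then switches to the path stored for the resulting pair.

**Theorem 8.** *If Solve is called $S$ times, it runs $2S-1$ searches, and $2S-1\le\ell m2^m+1$. Its policy costs at most $v^u(s,\emptyset)$, and it is optimal if the problem is memoryless.*

*Proof.* Every call has one final search, and every other search starts one new call. This gives $2S-1$. No pair is called twice, since finished calls are solved and calls in progress have smaller bad sets. Each variable belongs to $2^{m-1}$ sets, so $S\le1+\ell m2^{m-1}$.

We claim that stored values never exceed $v^u$, and that they equal it on solved pairs. Initially this follows from the proof of Lemma 1. It implies $g_F\le v^u(\cdot,F)$. At line 7, every value read along the path is exact. Backward induction along the path then gives $g_F(x)\ge v^u(x,F)$, which proves the claim.

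The true cost of following the policy from any point of a stored path is at most the $g$-value there. This follows by downward induction on $F$ and backward induction along the path. Indeed, (2) is at least the ordinary expectation, which applies if the variable is unknown. It is also at least $c^++g_F(y^+)$, which applies if the variable is known to be good.

Finally, take an optimal policy that never uses a variable known to be good. Backward induction on its tree gives $v^u(x,F)\le v^*(x,G,F)$ at each of its states. For the inductive step, substitute $v^*$ for the successor values in (2). By (1), the maximum is attained by its first argument, so the result is $v^*(x,G,F)$. ∎

On the problem of Theorem 5, this planner runs at most $2mw+1$ searches in place of $w^m$. On other problems it may finish a subproblem that PPCP would have abandoned early. Running the two alternately, with separate tables, takes at most twice as many searches as the better of them.

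## 6. Limits for any planner

By Theorem 8, memoryless problems can be solved in time $2^m$ times a polynomial in the input size. Any problem can be solved in time $3^m$ times a polynomial, with one shortest-path computation for each pair $(G,F)$ in decreasing order of $|G|+|F|$. We now show that both bases are optimal under SETH.

SETH [10] states that for every $\varepsilon>0$ there is a $\kappa$ such that satisfiability of $\kappa$-CNF formulas on $\nu$ variables cannot be decided in time $O(2^{(1-\varepsilon)\nu})$. The reduction stores a truth assignment in what the agent knows. It uses directed graphs in which a variable controls several actions, as the model of [1] allows.

**Theorem 9.** *Assume SETH, and let $\varepsilon>0$. Even when all $q_i=1/2$, no algorithm computes the optimal expected cost*

*(a) for all memoryless problems with clear preferences, in time $2^{(1-\varepsilon)m}$ times a polynomial; or*

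*(b) for all problems with clear preferences, in time $3^{(1-\varepsilon)m}$ times a polynomial.*

*Proof.* **Encoding.** Fix a large multiple $B$ of 6. For (a), put $A=2$, $\gamma=0$ and $\beta=B/2$. For (b), put $A=3$ and $\gamma=\beta=B/3$.

A *pattern* is a partition $(G,F,U)$ of a block of $B$ hidden variables into parts of sizes $\gamma,\beta,\beta$. There are at least $A^B/(B+1)^2$ patterns. Fix a map from the patterns onto $\{0,1\}^d$, where $d=B\log_2A-O(\log B)$.

Given a $\kappa$-CNF formula, split its variables into $\lceil\nu/d\rceil$ groups of size at most $d$, and give each group a block. We may assume that there are at least $\kappa$ blocks. Repeat clauses until their number is a power of two, $2^R$, and add $R$ hidden *selector* variables. Assign to each clause exactly $\kappa$ blocks, including those of its variables.

**The problem.** The agent passes through three stages.

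1. For each block in turn, it chooses $\gamma+\beta$ variables and senses them. If every block yields exactly $\gamma$ good values, its knowledge forms a pattern in each block, with $U$ unknown. It may then *play* or *quit*. Otherwise it must quit.
2. It senses the selectors, whether or not it has quit. Their values select a clause.
3. A playing agent names patterns $(G',F',U')$ for the blocks of this clause. Only patterns whose encoded values satisfy the clause are available. It then senses every variable of each $G'$ and $U'$. It *wins* if, in each of these blocks, all of $G'$ and at least one member of $U'$ are good.

Every action costs 1. A bad outcome in stage 1 or 2 carries a surcharge of 1. The last action carries a fee, which is 0 for a winner, 1 for a loser and $\varphi$ for an agent that quit. Here

$$\varphi=1-W+2^{-R-\beta\kappa}\le1,\qquad W=(1-2^{-\beta})^\kappa.$$

The location records the progress through the stages, the selector values and the last outcome, together with choices and counters of constant size. The graph therefore has polynomial size. We pad it so that every action leads from one layer to the next. The expected cost of any policy is then a known constant $C_0$ plus its expected fee.

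**The assumptions hold.** After a good outcome in stage 1 or 2, the agent can sense the same variables, through the end of stage 2, as it would after the bad outcome. The variable just sensed does not recur before stage 3, so the later surcharges have the same distribution. The fees differ by at most 1, which the surcharge on the bad outcome covers.

In stage 3 no variable is sensed twice, and a good value never turns a win into a loss. Thus (1) holds at every belief state.

If $\gamma=0$, the agent can play only when all outcomes of stage 1 were bad. No policy then reuses a good variable, so the problem is memoryless.

**The optimal cost.** Suppose the agent plays, and consider a block with true pattern $(G,F,U)$.

- If it names this pattern, it passes the block with probability $1-2^{-\beta}$.
- If $G'\ne G$, then some member of $G'$ is not known to be good. It passes with probability at most $1/2$.
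- If $G'=G$ and $U'\ne U$, then $U'$ contains a bad variable. It passes with probability at most $1-2^{1-\beta}$.

Blocks are independent and $\beta\ge2$. So the agent wins with probability $W$ if it names the true patterns, and with probability at most $W-2^{-\beta\kappa}$ otherwise.

If the formula is unsatisfiable, some clause is false under the stored assignment, and that clause is selected with probability $2^{-R}$. Playing then has expected fee at least $\varphi$, and the optimal cost is $C_0+\varphi$.

If the formula is satisfiable, the agent obtains the patterns of a satisfying assignment with positive probability. It plays in that case, with expected fee $1-W<\varphi$, and quits otherwise. The optimal cost is then below $C_0+\varphi$.

Finally, $m=B\lceil\nu/d\rceil+R$, and $A^R$ is polynomial in the size of the formula. Choose $B$ large in terms of $\varepsilon$. An algorithm as in (a) or (b) would then decide satisfiability in time $O(2^{(1-\varepsilon/2)\nu})$ for every $\kappa$, contrary to SETH. ∎

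## 7. Related work

Likhachev and Stentz [1] prove that PPCP terminates, using the finiteness of the belief state-space and a positive lower bound on increases of values. Chatterjee, Kusnur and Likhachev [2] single out the number of searches as the quantity that governs its running time. They speed it up by accepting bounded suboptimality. We know of no earlier bound on this number that is independent of costs and probabilities, and of no earlier lower bound that is superpolynomial in $N$.

PPCP resembles the Find-and-Revise scheme of Bonet and Geffner [3]. They bound the number of revisions by the total initial error divided by a tolerance. That bound depends on the magnitude of the costs, and it gives nothing at tolerance zero.

The closest precedents for Section 4 concern deterministic shortest paths. Martelli [4] showed that A* with an inconsistent heuristic can make exponentially many expansions, and Helmert et al. [5] give a modern remedy. Asynchronous Bellman–Ford can make exponentially many updates under an adversarial schedule [6]. The use of geometrically scaled lengths in Theorem 5 follows these examples. Here, however, the heuristic is consistent and we do not choose the schedule, which is why Lemma 3 is needed.

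The ordering in Section 5 is not a new idea. It combines depth-first search with solved labels, as in [7], and lazy evaluation along a currently best path, as in [8]. LAO* [9] avoids stale values in a different way, by revising the ancestors of each expanded state.

Navigation with independently blocked edges is known to be PSPACE-complete [12], but that result does not locate the base of the exponent. The encoding of groups of Boolean variables by blocks in Theorem 9 follows Lokshtanov, Marx and Saurabh [11].

## 8. Discussion and future work

Our lower bounds are worst-case results, and they do not conflict with the good performance reported in [1]. They use many plans of nearly equal cost, and an implementation that ignores small Bellman errors need not distinguish these plans. It would be interesting to know whether random perturbation of the costs makes the expected number of searches polynomial in $N$.

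Two gaps remain for navigation. On grids of size polynomial in $m$, the worst-case number of searches lies between $m^{(1/2-o(1))m}$ and $m^{(1+o(1))m}$, and we have not determined the constant. Also, Theorem 9 does not apply to grids, so exact navigation may admit bases below 2 and 3.

## 9. Conclusions

Cheap searches do not by themselves make PPCP cheaper than brute force. For binary variables, consistent initial values and exact comparisons, its recommended pivot rule takes $N^{(1/4+o(1))\log_3N}$ searches in the worst case, and $N^{\Theta(\log\log N)}$ on grids. The excess comes from the order of the searches, and a depth-first order removes it. Under SETH, the worst-case gain from not having to remember preferred outcomes is a change of base from 3 to 2.
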